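# Low-Recourse Johnson–Lindenstrauss Embeddings Against an Adaptive Adversary: Exponential Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Johnson–Lindenstrauss lemma preserves the inner products of $n$ unit vectors up to $\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$. This dimension also suffices for an oblivious stream of points, and for adaptive queries to a static set. We show that it is far too small when the set itself is built adaptively.

Consider any algorithm, possibly nonlinear and randomized, that maintains images in $\mathbb{R}^k$ of high-dimensional points inserted by an adversary who sees the images. Fix $\gamma\in(0,1)$, let $n$ be large, and let $c>0$ be a small absolute constant. If $1/\log n\le\varepsilon\le c$ and the algorithm changes at most $n^{1-\gamma}$ images per insertion on average, then $k\ge\gamma\, 2^{c\varepsilon^{-1/4}}\log n$. If it never changes an image, then $k\ge\min\{2^{c\varepsilon^{-1/4}}\log n,\ n^{0.49}\}$ for all $\varepsilon\le c$. Both bounds also hold for distortion $1+\varepsilon$, and hence for dynamic terminal embeddings.

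For additive error in inner products, we give a deterministic algorithm with $O(n^\gamma)$ amortized changes and $k=2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}\log n$. For that problem, in the range $1/\log n\le\varepsilon\le c$, this determines the dimension up to the power of $1/\varepsilon$ in the exponent.

## 1 Introduction

An iterative algorithm that calls a search data structure is an adaptive adversary, because its next update depends on the answers it has received. This conflicts with dimensionality reduction. A Johnson–Lindenstrauss (JL) matrix [JL84] is only guaranteed to work on vectors chosen independently of it.

Song, Xu and Zhang [SXZ22] meet this conflict in dynamic inner product search. They keep $\widetilde O(d)$ independent sketches of each $d$-dimensional point, so the total dimension is not reduced. They also point to a more attractive tool. A *terminal embedding* is a single nonlinear map that preserves the distance from every possible query to every stored point, and it needs only $O(\varepsilon^{-2}\log n)$ dimensions [NN19]. However, it is built for a static set, and [SXZ22] leave open how to make it dynamic. This suggests the following question.

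*Can one maintain an embedding of JL dimension for a set that an adaptive adversary keeps changing, without recomputing most of it after each update?*

A linear map fails, since the adversary can insert a vector from its kernel. This says little about nonlinear maps. A kernel vector is typically almost orthogonal to all earlier points, so the algorithm can give it a fresh random image. If the adversary links that vector to the earlier points by a tree of partial sums, the algorithm can spread the discrepancy over the many nodes of the tree.

We prove that the answer is nevertheless negative. Unless the algorithm rewrites more than $n^{1-\gamma}$ images per insertion, the factor $\varepsilon^{-2}$ must become exponential in a power of $1/\varepsilon$. This happens already for constant $\varepsilon$, where the best published lower bound we know of is the static bound $\Omega(\varepsilon^{-2}\log n)$. We also show that, for inner products, an exponential factor is enough.

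### 1.1 Related Work

**Static and Terminal Embeddings.** The JL dimension is optimal [LN17, AK17], and a JL map for a given set can be found deterministically [EIO02]. Terminal embeddings were introduced in [EFN17]. They reach distortion $1+\varepsilon$ [MMMR18], optimal dimension [NN19] and sublinear query time [CN21]. Their guarantee does not cover the distance between two queries, which is what is needed once queries become data.

**Adaptive Adversaries.** Hardt and Woodruff [HW13] attack linear sketches. Bogdanov, Rosen, Vafa and Vaikuntanathan [BRVV25] study linear JL maps against computationally bounded adversaries. Online embeddings of general metrics are studied in [IMSZ10, NR20]. Our inputs are already Euclidean and our maps are unrestricted.

**Outer Extensions and Quasi-Linear Maps.** Mahabadi, Makarychev, Makarychev and Razenshteyn [MMMR18] extend bi-Lipschitz maps using extra coordinates, at a loss of a factor 3 in distortion. On the line, they obtain near-isometric extensions from logarithmic spirals. Our upper bound adapts that spiral idea. Logarithmic bounds for approximately additive maps go back to Kalton [Kal78] and Kalton and Peck [KP79], and Lemma 4.5 is an estimate of this kind.

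**Unitary Synthesis.** The main outside idea in our lower bound comes from OpenAI's solution of the unitary synthesis problem [Ope26]. That work shrinks a unitary matrix by feeding some outputs back into its inputs through random phases, and it builds matching forward and backward encodings. The step in Section 5 is a block-valued, first-order version of that construction. We prove everything we need about it, and we use no theorem of [Ope26].

## 2 Our Results

An *$\varepsilon$-embedding* preserves all inner products up to $\pm\varepsilon$. The *recourse* of an algorithm is the number of times it changes an image that it has already output. Throughout, the adversary sees the current images and the inputs lie in $\mathbb{R}^d$. The lower bounds assume $d\ge n$, and $c>0$ is an absolute constant.

### 2.1 Lower Bounds

**Theorem 2.1** (Informal version of Theorem 6.3)**.** *Fix $\gamma\in(0,1)$. Let $n$ be large and $1/\log n\le\varepsilon\le c$. Maintaining an $\varepsilon$-embedding of $n$ adaptively inserted unit vectors with amortized recourse $n^{1-\gamma}$ requires dimension $k\ge\gamma\,2^{c\varepsilon^{-1/4}}\log n$.*

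**Theorem 2.2** (Informal version of Theorem 6.4)**.** *Let $n$ be large and $\varepsilon\le c$. Without recourse, the same task requires $k\ge\min\{2^{c\varepsilon^{-1/4}}\log n,\ n^{0.49}\}$.*

For example, let $\varepsilon$ be a small multiple of $1/\log^4 n$. Then $O(\log^9 n)$ dimensions suffice for an oblivious stream, while an adaptive stream without recourse needs $n^{0.49}$. Both theorems extend to distortion $1+\varepsilon$ (Corollary 6.5).

### 2.2 Upper Bound

**Theorem 2.3** (Informal version of Theorem 7.2)**.** *For every integer $L\ge1$, a deterministic algorithm maintains an $\varepsilon$-embedding under $n$ insertions of vectors of norm at most 1 and any deletions. Its dimension is $(2L/\varepsilon)^{O(1/\sqrt\varepsilon)}\log n$ and its amortized recourse is $O(Ln^{1/L})$. It also embeds arbitrary queries of norm at most 1.*

Thus, in the range of Theorem 2.1, the optimal dimension for recourse $O(n^\gamma)$ is $2^{\varepsilon^{-\Theta(1)}}\log n$.

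These results have three limits. We do not determine the exponent, which lies between $1/4$ and $1/2+o(1)$. The upper bound is for additive error only, and it bounds recourse rather than time. The lower bounds concern embeddings into Euclidean space, not arbitrary search data structures.

### 2.3 Technique Overview

**An Approximately Quadratic Function.** Let $f$ be the algorithm's map. The adversary first inserts nets of $g$ orthogonal subspaces, each of dimension $b\approx\log n$. On most of each subspace, $f$ must be close to linear. These linear parts combine into one map $\Pi$. The function $\varphi(x)=\langle f(x),\Pi x\rangle$ then obeys the parallelogram law up to $O(\sqrt\varepsilon)$.

A true quadratic form has the same trace in every orthonormal basis. If $k\le gb/4$, however, $\varphi$ has a large trace in the first basis and a small trace in a basis adapted to $\ker\Pi$.

**Shrinking Two Frames Together.** A net of the whole space would expose this contradiction, but it has about $n^g$ points. Instead, we shrink the two bases step by step. Each step nearly preserves both traces and keeps the two covariance matrices close. When only $O(1)$ blocks remain, a net is affordable. The total error is a small constant plus $O(\sqrt\varepsilon\log^2g)$, which allows $g=2^{\Theta(\varepsilon^{-1/4})}$.

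**Splitting Off the Sparse Part.** For the upper bound, we split a new vector into a bounded combination of old vectors and a remainder. A gradual split over many scales nearly preserves inner products. The first part reuses the old JL map, and the remainder goes to new coordinates.

**Roadmap.** Section 3 defines the model. Section 4 constructs $\varphi$. Section 5 analyzes the shrinking step. Section 6 proves the lower bounds, and Section 7 proves the upper bound.

## 3 Preliminaries

### 3.1 Notations

Logarithms are base 2, and $[n]=\{1,\dots,n\}$. We identify $\mathbb{C}^m$ with $\mathbb{R}^{2m}$, with inner product $\langle x,x'\rangle=\operatorname{Re}x^*x'$ and norm $\|x\|$. A *contraction* is a matrix of spectral norm at most 1.

The letter $\xi$ denotes a standard complex Gaussian vector of the appropriate length, so that $\mathbb{E}[\xi\xi^*]=I$. The law of $N\xi$ depends only on $NN^*$.

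### 3.2 Dynamic Embeddings

**Definition 3.1.** Let $X$ be a subset of the unit ball. A map $y$ from $X$ to a real Hilbert space is an *$\varepsilon$-embedding* if $|\langle y(x),y(x')\rangle-\langle x,x'\rangle|\le\varepsilon$ for all $x,x'\in X$, including $x=x'$.

**Definition 3.2.** A *dynamic embedding algorithm* knows $n$ and $\varepsilon$, and receives at most $n$ insertions. After each update it must output an $\varepsilon$-embedding of the current points into $\mathbb{R}^k$. The adversary sees this output before choosing the next update. The *recourse* is the total number of changes to images of existing points. The *amortized recourse* is this number divided by $n$.

Our adversaries are deterministic and win in every execution. The lower bounds therefore cover randomized algorithms.

### 3.3 Useful Facts

**Fact 3.3.** *For $\varepsilon\le1$, the unit sphere of an $r$-dimensional complex space has an $\varepsilon$-net of size at most $(3/\varepsilon)^{2r}$.*

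**Fact 3.4.** *For a square matrix $H$, the maximum of $\operatorname{Re}\operatorname{tr}[HK]$ over contractions $K$ is the sum of the singular values of $H$. It is attained by a unitary $K$.*

**Fact 3.5** ([JL84, EIO02])**.** *Given at most $n$ vectors in the unit ball, where $n\ge2$, and $\eta\in(0,1)$, one can deterministically find a linear map into dimension $O(\eta^{-2}\log n)$ that is an $\eta$-embedding of them.*

### 3.4 Probability Tools

**Fact 3.6** (Hermite expansion, see [O'D14, Chapter 11])**.** *Let $F$ be a square-integrable $\mathbb{R}^k$-valued function of $\xi$. It has an orthogonal expansion $F=\sum_{j\ge0}F_j$ in which $F_1$ is real-linear. Let $\xi'=t\xi+\sqrt{1-t^2}\,\xi''$, where $|t|\le1$ and $\xi''$ is an independent copy of $\xi$. Then*
$$\mathbb{E}\langle F(\xi),F(\xi')\rangle=\sum_jt^j\,\mathbb{E}\|F_j(\xi)\|^2 .$$

**Fact 3.7.** *A Haar-random $b\times b$ unitary $W$ satisfies $\mathbb{E}[W]=0$ and $\mathbb{E}[WHW^*]=(\operatorname{tr}[H]/b)I$ for every fixed $H$.*

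## 4 From an Embedding to an Approximately Quadratic Function

This section is organized as follows.

- In Section 4.1, we extend an embedding from nets to subspaces.
- In Section 4.2, we define the linear map $\Pi$.
- In Section 4.3, we prove the approximate parallelogram law and its consequences.
- In Section 4.4, we compare the values of two frames.

Through Section 6.1, fix integers $h\ge2$ and $b\ge1$, and set
$$g=2^h,\quad m=gb,\quad C_0=2^{16},\quad \delta=\frac1{500C_0h^2},\quad \varepsilon=\varepsilon_h:=\frac{\delta^2}{3}.$$
Thus $\varepsilon_h=c_1/h^4$ for an absolute constant $c_1>0$. The points lie in $\mathbb{C}^m$, and we assume $k\le m/4$.

### 4.1 Presenting Subspaces

**Definition 4.1.** To *present* a complex subspace is to insert an $\varepsilon$-net of its unit sphere, skipping points that are already there. To present a matrix is to present its range. Let $\mathcal D$ be the union of the presented subspaces.

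Given an $\varepsilon$-embedding $y$ of the inserted points, define $f$ on $\mathcal D$ by $f(0)=0$ and $f(x)=\|x\|\,y(\hat x)$. Here $\hat x$ is the earliest inserted point within distance $\varepsilon$ of $x/\|x\|$.

Later insertions do not change $\hat x$. For $x,x'\in\mathcal D$, we have
$$|\langle f(x),f(x')\rangle-\langle x,x'\rangle|\le3\varepsilon\|x\|\|x'\|.\tag{1}$$
Expanding the square shows that, for real $\lambda_i$ and $u_i\in\mathcal D$,
$$\Big\|\sum_i\lambda_if(u_i)\Big\|\le\Big\|\sum_i\lambda_iu_i\Big\|+\delta\sum_i|\lambda_i|\|u_i\|.\tag{2}$$

### 4.2 The First Batch

Write $A^0=I_m=[A^0_1,\dots,A^0_g]$, where each block has $b$ columns. The first batch $X_0$ presents these $g$ blocks. Let $y_0:X_0\to\mathbb{R}^k$ be any $\varepsilon$-embedding, and let $f_0$ be its extension from Definition 4.1.

Let $\Pi_p$ be the linear term in the Hermite expansion of $\xi\mapsto f_0(A_p^0\xi)$. Define the real-linear map $\Pi:\mathbb{C}^m\to\mathbb{R}^k$ by $\Pi(x_1,\dots,x_g)=\sum_p\Pi_px_p$.

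**Lemma 4.2.** *For each $p\in[g]$, we have $(1-9\varepsilon)b\le\mathbb{E}\|\Pi_p\xi\|^2\le(1+3\varepsilon)b$.*

*Proof.* Let $a_j$ be the expected squared norm of the $j$-th Hermite term. By Eq. (1), $\sum_ja_j\le(1+3\varepsilon)b$, which gives the upper bound. For the lower bound,
$$-\frac b2+3\varepsilon b\ \ge\ \sum_j\Big(-\frac12\Big)^ja_j\ \ge\ -\frac38a_1-\frac18(1+3\varepsilon)b .$$
The first step uses Eq. (1) and Fact 3.6 with $t=-1/2$. The second step uses $(-1/2)^j\ge-1/8$ for $j\ne1$. Rearranging gives $a_1\ge(1-9\varepsilon)b$. □

The positive definite quadratic form $\|x\|^2+\|\Pi x\|^2+\|\Pi(\mathrm{i}x)\|^2$ is invariant under $x\mapsto\mathrm{i}x$. It therefore equals $\|Gx\|^2$ for some complex matrix $G$. For vectors and matrices, write
$$\|N\|_G=\|GN\|_F,\qquad \langle N,N'\rangle_G=\operatorname{Re}\operatorname{tr}[N^*G^*GN'].$$
Note that $\|N\|_G^2=\mathbb{E}\|N\xi\|_G^2$.

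**Definition 4.3.** A map $y$ on the inserted points is *admissible* if it is an $\varepsilon$-embedding into a Hilbert space containing $\mathbb{R}^k$, and $\|y(x)-y_0(x)\|\le1/10$ for all $x\in X_0$.

Our goal is to insert points for which no admissible map exists. In the rest of Section 4 and in Section 5, $y$ is admissible and $f$ is its extension.

### 4.3 The Approximate Parallelogram Law

For $x\in\mathcal D$, and for a matrix $N$ whose range lies in $\mathcal D$, define
$$\varphi(x)=\langle f(x),\Pi x\rangle,\qquad\Phi(N)=\mathbb{E}[\varphi(N\xi)].$$
The number $\Phi(N)$ depends only on $NN^*$.

**Lemma 4.4.** *Let $u,v\in\mathcal D$.*

- *Part 1. $|\varphi(u)|\le(1+\delta)\|u\|\|\Pi u\|\le\|u\|_G^2$.*
- *Part 2. If $u\pm v\in\mathcal D$, then $\big|\tfrac12(\varphi(u+v)+\varphi(u-v))-\varphi(u)-\varphi(v)\big|\le2\delta(\|u\|_G^2+\|v\|_G^2)$.*
- *Part 3. $|\varphi(u)-\varphi(v)|\le\|u-v\|_G(\|u\|_G+\|v\|_G)+\delta(\|u\|_G+\|v\|_G)^2$.*

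*Proof.* **Part 1.** This follows from Eq. (2) and the AM–GM inequality.

**Part 2.** Let $r_\pm=f(u\pm v)-f(u)\mp f(v)$. By Eq. (2), $\|r_\pm\|\le2\delta(\|u\|+\|v\|)$. The expression inside the absolute value equals $\frac12\sum_\pm\langle r_\pm,\Pi(u\pm v)\rangle$. Its absolute value is at most
$$2\delta(\|u\|+\|v\|)(\|\Pi u\|+\|\Pi v\|)\le2\delta(\|u\|_G^2+\|v\|_G^2).$$

**Part 3.** Write $\varphi(u)-\varphi(v)=\langle f(u)-f(v),\Pi u\rangle+\langle f(v),\Pi(u-v)\rangle$. Apply Eq. (2) to $f(u)-f(v)$ and to $f(v)$. In the terms containing $\delta$, use $\|u-v\|_G\le\|u\|_G+\|v\|_G$. □

Let $s=2^r$, and let $(\chi_w(l))_{w,l\in[s]}$ be the $s\times s$ Walsh–Hadamard sign matrix. The *Walsh sums* of a list $u_1,\dots,u_s$ are $S_w=\sum_l\chi_w(l)u_l$. Its *partial Walsh sums* are the Walsh sums of the list, of its two halves, of its four quarters, and so on. There are $s(r+1)$ of them.

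**Lemma 4.5.** *If all partial Walsh sums lie in $\mathcal D$, then*
$$\Big|\frac1s\sum_w\varphi(S_w)-\sum_l\varphi(u_l)\Big|\le2\delta r\sum_l\|u_l\|_G^2 .$$

*Proof.* We use induction on $r$. The case $r=0$ is trivial. The Walsh sums of the list are $S'_w\pm S''_w$, where $S'_w$ and $S''_w$ are those of its halves. Apply Part 2 of Lemma 4.4 to each pair. By orthogonality of the signs, the average of $\|S'_w\|_G^2+\|S''_w\|_G^2$ is $\sum_l\|u_l\|_G^2$. So this step costs $2\delta\sum_l\|u_l\|_G^2$, and the inductive hypothesis handles the halves. □

**Lemma 4.6.** *Let $N=[N_1,\dots,N_q]$ with $q\le g$, and suppose the range of $N$ lies in $\mathcal D$. Then $|\Phi(N)-\sum_p\Phi(N_p)|\le2\delta h\|N\|_G^2$.*

*Proof.* Let $u_p=N_p\xi_p$ with independent $\xi_p$, and pad the list with zeros to length $2^h$. All partial Walsh sums lie in the range of $N$. Every Walsh sum has the law of $N\xi$. Now take expectations in Lemma 4.5. □

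### 4.4 Frames

**Definition 4.7.** A *frame* of length $q\le g$ is a matrix $A=[A_1,\dots,A_q]$ whose blocks $A_p\in\mathbb{C}^{m\times b}$ have each been presented. Its *value* is $\Psi(A)=\sum_p\Phi(A_p)$. For two matrices of the same size, define
$$\mu(A,B)=\|A\|_G^2+\|B\|_G^2,\qquad\rho(A,B)=\min_{V\text{ unitary}}\|A-BV\|_G^2 .$$

The set $\{x:\Pi x=\Pi(\mathrm{i}x)=0\}$ is a complex subspace of codimension at most $k\le m/4$. Let $B^0$ be an $m\times m$ unitary matrix whose last $3m/4$ columns lie in this subspace, and present its $g$ blocks.

**Lemma 4.8** (Initial gap)**.** *We have $\rho(A^0,B^0)=0$ and $\Psi(A^0)-\Psi(B^0)\ge\mu(A^0,B^0)/40$.*

*Proof.* Both matrices are unitary, so $\rho=0$. By Lemma 4.2, a standard Gaussian $\xi\in\mathbb{C}^m$ has $\mathbb{E}\|\Pi\xi\|^2\le(1+3\varepsilon)m$. Hence $\mu(A^0,B^0)\le8m$.

Orthogonality of the Hermite expansion gives $\mathbb{E}\langle f_0(A^0_p\xi),\Pi_p\xi\rangle=\mathbb{E}\|\Pi_p\xi\|^2$. Admissibility gives $\|f(A^0_p\xi)-f_0(A^0_p\xi)\|\le\|\xi\|/10$. By Lemma 4.2,
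$$\Psi(A^0)\ge(1-9\varepsilon)m-\tfrac1{10}\sqrt{1+3\varepsilon}\,m\ge0.8m .$$

Only the first $g/4$ blocks of $B^0$ contribute to its value. Part 1 of Lemma 4.4 and Cauchy–Schwarz give
$$\Psi(B^0)\le(1+\delta)\sqrt{m/4}\,\sqrt{(1+3\varepsilon)m}\le0.6m .$$
The gap is therefore at least $0.2m\ge\mu/40$. □

**Lemma 4.9** (Final comparison)**.** *Let $A,B$ be frames of the same length whose entire ranges have been presented. Then*
$$\Psi(A)-\Psi(B)\le100\rho(A,B)+\big(\tfrac1{200}+2\delta(h+1)\big)\mu(A,B).$$

*Proof.* Let $V$ attain $\rho$. Then
$$\Psi(A)-\Psi(B)\le\Phi(A)-\Phi(BV)+2\delta h\mu\le\sqrt{2\rho\mu}+2\delta(h+1)\mu .$$
The first step uses Lemma 4.6 and $\Phi(B)=\Phi(BV)$. The second step applies Part 3 of Lemma 4.4 to $A\xi$ and $BV\xi$, followed by Cauchy–Schwarz. Finally, $\sqrt{2\rho\mu}\le100\rho+\mu/200$. □

## 5 Shrinking Two Frames Together

This section is organized as follows.

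- In Section 5.1, we define the shrinking step, which is adapted from [Ope26].
- In Section 5.2, we show that it keeps the two frames close.
- In Section 5.3, we show that it nearly preserves their values.

Throughout this section, $A$ and $B$ are frames of length $q$, and the unitary $V$ attains $\rho(A,B)$. We fix a power of two $s\le q/2$ and write $\alpha=s/q$.

### 5.1 The Step

**Definition 5.1.** A *wiring* consists of distinct indices $i_1,\dots,i_s\in[q]$, distinct indices $j_1,\dots,j_s\in[q]$, and $b\times b$ unitaries $W_1,\dots,W_s$. We identify it with the $q\times q$ block matrix $Z$ that has $W_l$ in position $(i_l,j_l)$ and zeros elsewhere. Define
$$A'=A(I+ZV)(I-ZZ^*),\qquad B'=B(I+Z^*V^*)(I-Z^*Z).$$
The blocks $i_l$ of $A'$ and the blocks $j_l$ of $B'$ are zero. We delete them, leaving $q-s$ blocks in each matrix.

In a *random wiring*, the two index tuples are uniform, the $W_l$ are Haar-random, and all of these are independent.

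Let $M=ZV$, $P=MM^*$ and $Q=M^*M$. Then $P=ZZ^*$ and $Q=V^*Z^*ZV$ are orthogonal projections. Set
$$P_2=MPM^*,\qquad Q_2=M^*QM .$$
Both lie between $0$ and $I$ in the positive semi-definite order.

**Lemma 5.2.** *For a random wiring, $\mathbb{E}[P_2]=\mathbb{E}[Q_2]=\alpha^2I$.*

*Proof.* Condition on $(i_1,\dots,i_s)$, and let $H=VPV^*$. Then $P_2=ZHZ^*$. By Fact 3.7, averaging over the $W_l$ leaves only the diagonal blocks $(i_l,i_l)$, which equal $(\operatorname{tr}[H_{j_lj_l}]/b)I$. Each $j_l$ is uniform and $\operatorname{tr}[H]=sb$. So the conditional mean of $P_2$ is $\alpha P$, and $\mathbb{E}[P]=\alpha I$.

For $Q_2$, apply the same argument to $VQ_2V^*=Z^*QZ$, conditioning on $(j_1,\dots,j_s)$. □

### 5.2 The Frames Stay Close

The step removes an $\alpha$ fraction of the blocks, but it increases $\rho$ only to order $\alpha^2$.

**Lemma 5.3.** *For a random wiring,*
$$\mathbb{E}[\mu(A',B')]=(1-\alpha^2)\mu(A,B),\qquad\mathbb{E}[\rho(A',B')]\le\rho(A,B)+2\alpha^2\mu(A,B).$$

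*Proof.* By Fact 3.4,
$$\rho(A',B')=\mu(A',B')-2\max_K\langle A',B'K\rangle_G,\tag{3}$$
where $K$ ranges over contractions. The maximum is unchanged by keeping the zero blocks, or by replacing $B'$ with $B'V$.

The law of $Z$ is invariant under $Z\mapsto\omega Z$ for $|\omega|=1$, and this substitution fixes $P,Q,P_2,Q_2$. We may therefore average first over a uniform $\omega$. With $\widetilde B=BV$, the wiring $\omega Z$ gives
$$A'=A(I+\omega M)(I-P),\qquad B'V=\widetilde B(I+\bar\omega M^*)(I-Q).$$

**Part 1: the mass.** The $\omega$-average of $(I+\omega M)(I-P)(I+\omega M)^*$ is
$$I-P+M(I-P)M^*=I-P_2 .$$
The corresponding average for $B'V$ is $I-Q+M^*(I-Q)M=I-Q_2$. Lemma 5.2 gives the first claim.

**Part 2: a contraction.** For $|z|<1$, let
$$K(z)=(I-Q)(I-zM)^{-1}(I-P)=\sum_{j\ge0}z^jK_j,\qquad K_j=(I-Q)M^j(I-P).$$
We claim that $K(z)$ is a contraction. Suppose $Pu=0$ and $x=u+zMx$. The range of $M$ is the range of $P$, so it is orthogonal to $u$. Also $\|Mx\|=\|Qx\|$. Hence $\|x\|^2=\|u\|^2+|z|^2\|Qx\|^2$, which gives $\|(I-Q)x\|\le\|u\|$.

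**Part 3: the distance.** Use $K=K(r\omega)$ in Eq. (3), where $0<r<1$. We have
$$\langle A',B'VK\rangle_G=\big\langle A,\ \widetilde B(I+\bar\omega M^*)K(r\omega)(I+\bar\omega M^*)\big\rangle_G .$$
Average over $\omega$ and let $r\to1$. The matrix following $\widetilde B$ becomes
$$\begin{aligned}K_0+M^*K_1+K_1M^*+M^*K_2M^*&=\big[I-Q+M^*(I-Q)M\big]\big[I-P+M(I-P)M^*\big]\\&=(I-Q_2)(I-P_2).\end{aligned}$$
So the expected maximum in Eq. (3) is at least
$$\begin{aligned}\mathbb{E}\langle A(I-P_2),\widetilde B(I-Q_2)\rangle_G&=(1-2\alpha^2)\langle A,\widetilde B\rangle_G+\mathbb{E}\langle AP_2,\widetilde BQ_2\rangle_G\\&\ge\langle A,\widetilde B\rangle_G-3\alpha^2\|A\|_G\|B\|_G .\end{aligned}$$
The first step uses Lemma 5.2. The second step uses Cauchy–Schwarz with $\mathbb{E}[P_2^2],\mathbb{E}[Q_2^2]\preceq\alpha^2I$.

Substitute this bound and Part 1 into Eq. (3). Since $2\|A\|_G\|B\|_G\le\mu(A,B)$, the second claim follows. □

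### 5.3 The Values Are Nearly Preserved

For $w\in[s]$ and $\sigma\in\{\pm1\}$, the *$(w,\sigma)$-signing* of $Z$ replaces each $W_l$ by $\sigma\chi_w(l)W_l$. We write $\operatorname{avg}$ for the average over these $2s$ signings.

Let $N_{lp}=A_{i_l}W_lV_{j_lp}$, where $V_{jp}$ denotes a $b\times b$ block of $V$. Let $\mathcal I=\{i_1,\dots,i_s\}$. Under a signing, the blocks of $A'$ are
$$A'_p=A_p+\sigma\sum_l\chi_w(l)N_{lp},\qquad p\notin\mathcal I .$$

To *expose* $Z$, we do the following for each $p\notin\mathcal I$. We present all partial Walsh sums of $N_{1p},\dots,N_{sp}$ and all $2s$ candidates for $A'_p$. We then do the same for $B'$, with $(A,V,Z)$ replaced by $(B,V^*,Z^*)$. This presents at most $2qs(\log s+3)\le4hgs$ subspaces, each of dimension at most $b$.

**Lemma 5.4.** *There is a number $\operatorname{err}(Z)$, independent of the admissible map $y$, such that after exposing $Z$,*
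$$\operatorname{avg}\big[\Psi(A')-\Psi(B')\big]\ge\Psi(A)-\Psi(B)-\operatorname{err}(Z).$$
*For a random wiring, $\mathbb{E}[\operatorname{err}(Z)]=(2\delta+4\delta h\alpha+\alpha^2)\mu(A,B)$.*

*Proof.* Fix $p\notin\mathcal I$. Use Part 2 of Lemma 4.4 to average over $\sigma$, and apply Lemma 4.5 to the vectors $N_{lp}\xi$ to average over $w$. Since $1+\log s\le h$,
$$\Big|\operatorname{avg}\Phi(A'_p)-\Phi(A_p)-\sum_l\Phi(N_{lp})\Big|\le2\delta\|A_p\|_G^2+2\delta h\sum_l\|N_{lp}\|_G^2 .\tag{4}$$

Since $V$ and $W_l$ are unitary, $\sum_{p\in[q]}N_{lp}N_{lp}^*=A_{i_l}A_{i_l}^*$. So $[N_{l1},\dots,N_{lq}]$ has the same range as $A_{i_l}$, which is already presented. Lemma 4.6 gives
$$\Big|\sum_{p\in[q]}\Phi(N_{lp})-\Phi(A_{i_l})\Big|\le2\delta h\|A_{i_l}\|_G^2 .\tag{5}$$

Sum Eq. (4) over $p\notin\mathcal I$ and Eq. (5) over $l$. Bound the leftover terms with $p\in\mathcal I$ by Part 1 of Lemma 4.4. This yields
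$$|\operatorname{avg}\Psi(A')-\Psi(A)|\le2\delta\|A\|_G^2+4\delta h\sum_l\|A_{i_l}\|_G^2+\sum_l\sum_{p\in\mathcal I}\|N_{lp}\|_G^2 .$$

For a random wiring, the second term has mean $4\delta h\alpha\|A\|_G^2$. The $W_l$ are independent and centered, so the third term has mean
$$\mathbb{E}\|AMP\|_G^2=\mathbb{E}\langle A,AP_2\rangle_G=\alpha^2\|A\|_G^2 .$$
The same argument applies to $B$. Let $\operatorname{err}(Z)$ be the sum of the two bounds. □

For $\kappa\ge0$, define the potential
$$\Lambda_\kappa(A,B)=\Psi(A)-\Psi(B)-100\rho(A,B)-\kappa\mu(A,B).$$

**Corollary 5.5.** *Let $\kappa'\ge0$ and $\kappa=\kappa'+2\delta+4\delta h\alpha+201\alpha^2$. There is a wiring $Z$, depending only on $A,B,G,s,\kappa'$, with the following property. After $Z$ is exposed, for every admissible $y$ some signing satisfies $\Lambda_{\kappa'}(A',B')\ge\Lambda_\kappa(A,B)$.*

*Proof.* Each signing of a random wiring is again a random wiring. By Lemmas 5.3 and 5.4, the quantity
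$$\operatorname{err}(Z)+\operatorname{avg}\big[100\rho(A',B')+\kappa'\mu(A',B')\big]$$
has mean at most $100\rho(A,B)+\kappa\mu(A,B)$. This quantity does not involve $y$. Choose $Z$ for which it is at most its mean. Lemma 5.4 then gives $\operatorname{avg}\Lambda_{\kappa'}(A',B')\ge\Lambda_\kappa(A,B)$. □

## 6 Lower Bounds

This section is organized as follows.

- In Section 6.1, we iterate the shrinking step.
- In Section 6.2, we prove the bound with recourse.
- In Section 6.3, we prove the bound without recourse.
- In Section 6.4, we treat multiplicative distortion.

### 6.1 The Adversary

Let $q_0=g$. While $q_t>C_0$, let $s_t$ be the largest power of two not exceeding $\max\{1,q_t/(C_0h)\}$, and set $\alpha_t=s_t/q_t$ and $q_{t+1}=q_t-s_t$. Let $T$ be the first index with $q_T\le C_0$. Then
$$\sum_{t<T}\alpha_t\le h,\qquad T\le2C_0h^2,\qquad\sum_{t<T}\alpha_t^2\le\frac2{C_0}.\tag{6}$$
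The first bound follows from $\alpha_t\le\ln(q_t/q_{t+1})$. The second follows from the first and $\alpha_t\ge1/(2C_0h)$. For the third, each $\alpha_t$ is either at most $1/(C_0h)$ or equal to $1/q_t$, and the $q_t$ are distinct integers exceeding $C_0$.

Set $\kappa_T=\frac1{200}+2\delta(h+1)$ and $\kappa_t=\kappa_{t+1}+2\delta+4\delta h\alpha_t+201\alpha_t^2$. By Eq. (6) and the choice of $\delta$,
$$\kappa_0\le\frac1{200}+\frac{402}{C_0}+5C_0h^2\delta\le\frac1{200}+\frac1{160}+\frac1{100}<\frac1{40}.\tag{7}$$

**Algorithm 1** The adversary

1. Insert $X_0$, read the images $y_0$, and compute $\Pi$, $G$ and $B^0$.
2. Present the blocks of $B^0$.
3. For $t=0,\dots,T-1$:
   - Expose the wiring of Corollary 5.5 for $A^t,B^t$, with $s=s_t$ and $\kappa'=\kappa_{t+1}$.
   - Let $A^{t+1},B^{t+1}$ be given by the signing that maximizes $\Lambda_{\kappa_{t+1}}$.
4. Present the entire ranges of $A^T$ and $B^T$.

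Below, $C_1$ is a sufficiently large absolute constant.

**Lemma 6.1.** *Let $k\le2^hb/4$. Algorithm 1 inserts fewer than $4^hh^{C_1b}$ unit vectors in real dimension $2^{h+1}b$. No algorithm without recourse can maintain an $\varepsilon_h$-embedding of them in $\mathbb{R}^k$.*

*Proof.* If an algorithm succeeded, its final map would be admissible. Then
$$0<\Lambda_{\kappa_0}(A^0,B^0)\le\Lambda_{\kappa_T}(A^T,B^T)\le0 .$$
The first step uses Lemma 4.8 and Eq. (7), the second uses Corollary 5.5, and the third uses Lemma 4.9. This is a contradiction.

Since $\sum_ts_t\le g$, at most $2g+4hg^2+2\le5hg^2$ subspaces are presented. Each has dimension at most $C_0b$. By Fact 3.3, the number of points is at most $5h4^h(3h^4/c_1)^{2C_0b}<4^hh^{C_1b}$. □

An algorithm with recourse could revise its answers after learning which signing was chosen. We prevent this by following all signings at once.

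**Lemma 6.2** (Two batches)**.** *Let $k\le2^hb/4$. For every $\varepsilon_h$-embedding $y_0:X_0\to\mathbb{R}^k$, there is a set $X_1$ of unit vectors with $|X_0\cup X_1|<2^{C_1h^3}h^{C_1b}$ and the following property. Every $\varepsilon_h$-embedding $y$ of $X_0\cup X_1$ into a Hilbert space containing $\mathbb{R}^k$ has $\|y(x)-y_0(x)\|>1/10$ for some $x\in X_0$.*

*Proof.* Given $y_0$, Algorithm 1 uses the later images only to choose signings. Its possible runs form a tree with at most $\prod_t2s_t\le g^T\le2^{2C_0h^3}$ leaves. Let $X_1$ consist of all points inserted anywhere in this tree, in a fixed order after $X_0$. The size bound follows from the count in Lemma 6.1.

Suppose $y$ were admissible on $X_0\cup X_1$. Descend the tree using the signings that are best for $y$. This gives the same contradiction as in Lemma 6.1. □

In particular, unlimited extra coordinates for the new points do not help. The map $y_0$ has no outer extension to $X_0\cup X_1$, in the sense of [MMMR18], with error $\varepsilon_h$.

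### 6.2 Algorithms with Recourse

**Theorem 6.3** (Formal version of Theorem 2.1)**.** *There is an absolute constant $c>0$ such that the following holds. Let $\gamma\in(0,1)$, $d\ge n\ge n_0(\gamma)$ and $1/\log n\le\varepsilon\le c$. Every dynamic embedding algorithm for $\mathbb{R}^d$ with error $\varepsilon$ and amortized recourse at most $n^{1-\gamma}$ has*
$$k\ge\gamma\,2^{c\varepsilon^{-1/4}}\log n .$$
*This holds even if the only updates are insertions of distinct unit vectors.*

*Proof.* **Parameters.** Let
$$h=\big\lfloor(c_1/\varepsilon)^{1/4}\big\rfloor,\qquad b=\Big\lfloor\frac{\gamma\log n}{6C_1\log h}\Big\rfloor .$$
Then $\varepsilon\le\varepsilon_h$, and a small $c$ makes $h$ exceed any desired constant. We have $h^3\le\log^{3/4}n$. So for large $n$ we have $b\ge1$, the size bound in Lemma 6.2 is at most $N:=n^{\gamma/3}$, and $2^{h+1}b\le d$. Moreover,
$$\frac{2^hb}{4}\ge\frac{\gamma\,2^h\log n}{48C_1\log h}\ge\gamma\,2^{h/2}\log n\ge\gamma\,2^{c\varepsilon^{-1/4}}\log n .$$
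It therefore suffices to rule out $k\le2^hb/4$.

**Clusters.** Let $D=\lfloor n/(2N)\rfloor$. For each $x\in X_0$, insert a cluster of $D$ unit vectors within distance $\varepsilon$ of $x$, including $x$ itself. Choose all these points distinct. At every later time, each image in the cluster is within $\sqrt{\varepsilon^2+4\varepsilon}\le3\sqrt\varepsilon$ of the image of $x$.

**Phases.** Now run $D$ phases. In each phase, let $y_0$ be the current map on $X_0$, and insert the missing points of the set $X_1$ from Lemma 6.2. The total number of insertions is at most $2DN\le n$.

By Lemma 6.2, in each phase the image of some $x\in X_0$ moves by more than $1/10>6\sqrt\varepsilon$. Hence all $D$ images in its cluster change. For large $n$, the recourse is at least $D^2\ge n^{2-2\gamma/3}/16>n^{2-\gamma}$, a contradiction. □

### 6.3 Algorithms without Recourse

**Theorem 6.4** (Formal version of Theorem 2.2)**.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $d\ge n\ge n_0$ and $0<\varepsilon\le c$. Every dynamic embedding algorithm for $\mathbb{R}^d$ with error $\varepsilon$ and no recourse has*
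$$k\ge\min\big\{2^{c\varepsilon^{-1/4}}\log n,\ n^{0.49}\big\}.$$

*Proof.* Let
$$h=\big\lfloor\min\{(c_1/\varepsilon)^{1/4},\ 0.495\log n\}\big\rfloor,\qquad b=\Big\lfloor\frac{\log n}{100C_1\log h}\Big\rfloor .$$
For small $c$ and large $n_0$, the number $h$ exceeds any desired constant, $b\ge1$ and $2^{h+1}b\le d$. Also $\varepsilon\le\varepsilon_h$ and $4^hh^{C_1b}\le n$. Lemma 6.1 gives
$$k>\frac{2^hb}4\ge\frac{2^h\log n}{800C_1\log h}\ge2^{0.995h}\log n .$$
Either case of the minimum defining $h$ gives the claim. □

### 6.4 Distances and Terminal Embeddings

**Corollary 6.5.** *After decreasing $c$, the dimension bounds of Theorems 6.3 and 6.4 also hold for algorithms that maintain a map $F$ of points in the unit ball into $\mathbb{R}^k$ with*
$$(1-\varepsilon)\|x-x'\|^2\le\|F(x)-F(x')\|^2\le(1+\varepsilon)\|x-x'\|^2$$
*for all current points $x,x'$. In particular, they hold for dynamic terminal embeddings, where recourse counts changes to the images of terminals.*

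*Proof.* Insert the origin first. The strict size bounds in Lemmas 6.1 and 6.2 leave room for it. By polarization, $y=F-F(0)$ is a $3\varepsilon$-embedding. This settles the case without recourse.

With recourse, also give the origin a cluster of $D$ points of norm at most $\varepsilon$. Under $F$, every cluster lies within $2\varepsilon$ of the image of its center. Suppose that during some phase one point of every cluster keeps its image. Then $F$ moves by at most $4\varepsilon$ on $X_0\cup\{0\}$, so $y$ moves by at most $8\varepsilon<1/10$ on $X_0$. This contradicts Lemma 6.2, so each phase again costs $D$ changes. □

## 7 A Deterministic Dynamic Embedding

This section is organized as follows.

- In Section 7.1, we split vectors with respect to a finite set.
- In Section 7.2, we apply the splitting level by level.

From now on, all spaces are real and $\varepsilon\in(0,1)$ is arbitrary.

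### 7.1 The Splitting Lemma

For a finite set $\mathcal V$, let $\|u\|_{\mathcal V}$ be the least value of $\sum_v|a_v|$ over all representations $u=\sum_{v\in\mathcal V}a_vv$. By linear programming duality, this is the support function of
$$\mathcal V^\circ=\{u:|\langle u,v\rangle|\le1\text{ for all }v\in\mathcal V\}.$$

Fix $\lambda_0>0$, $\beta\in(0,1/5]$ and an integer $J\ge1$. For $0\le j\le J$, set
$$\lambda_j=2^{-j}\lambda_0,\qquad\theta_j=\tfrac\pi2e^{-\beta j},$$
and set $\theta_{J+1}=0$.

**Lemma 7.1.** *For every finite subset $\mathcal V$ of the unit ball, there are maps $\mathsf c,\mathsf r:\mathbb{R}^d\to\mathbb{R}^d$ such that the following holds for all $z,z'$ in the unit ball.*

- *Part 1. $\|\mathsf c(z)\|_{\mathcal V}\le1/(4\lambda_J)$ and $\|\mathsf r(z)\|\le1$. If $z\in\mathcal V$, then $\|\mathsf r(z)\|\le\sqrt{\lambda_0}$.*
- *Part 2. $|\langle z,z'\rangle-\langle\mathsf c(z),\mathsf c(z')\rangle-\langle\mathsf r(z),\mathsf r(z')\rangle|\le200\beta^2(\|\mathsf c(z)\|^2+\|\mathsf c(z')\|^2)+6\theta_J^2$.*

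*Proof.* For $0\le j\le J$, let $r_j$ be the point of $\lambda_j\mathcal V^\circ$ nearest to $z$, and let $u_j=z-r_j$. The point $r_j$ maximizes $\langle u_j,\cdot\rangle$ over $\lambda_j\mathcal V^\circ$. Since $\|u_j+r_j\|\le1$, we get
$$\tau_j:=\langle u_j,r_j\rangle=\lambda_j\|u_j\|_{\mathcal V}\in[0,1/4].$$
Put $u_{-1}=0$ and $\tau_{-1}=0$. Let $\Delta_j=u_j-u_{j-1}$ for $0\le j\le J$, and let $\Delta_{J+1}=r_J$. Then $z=\sum_j\Delta_j$. Define
$$\mathsf c(z)=\sum_{j=0}^{J+1}\sin\theta_j\,\Delta_j,\qquad\mathsf r(z)=\sum_{j=0}^{J+1}\cos\theta_j\,\Delta_j .$$

**Part 1.** Summation by parts gives
$$\mathsf c(z)=\sum_{j=0}^J(\sin\theta_j-\sin\theta_{j+1})u_j,\qquad\mathsf r(z)=\sum_{j=0}^J(\cos\theta_{j+1}-\cos\theta_j)r_j .\tag{8}$$
Both are convex combinations. We have $\|u_j\|_{\mathcal V}\le1/(4\lambda_J)$. Since $\tau_j\ge0$, we also have $\|r_j\|^2\le\langle r_j,z\rangle$. Thus $\|r_j\|\le1$, and $\|r_j\|^2\le\lambda_j$ when $z\in\mathcal V$.

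**Part 2.** Use primes for the quantities belonging to $z'$. The error equals
$$\sum_{j,l}(1-\cos(\theta_j-\theta_l))\langle\Delta_j,\Delta'_l\rangle .$$
The terms with $j=l$ vanish. For $j<l$, we have $\|\Delta_j\|_{\mathcal V}\le(\tau_j+\tau_{j-1})/\lambda_j$ and $\Delta'_l\in2\lambda_{l-1}\mathcal V^\circ$. Therefore
$$|\langle\Delta_j,\Delta'_l\rangle|\le4\cdot2^{j-l}(\tau_j+\tau_{j-1}).$$
For $j<l$, we also have
$$1-\cos(\theta_j-\theta_l)\le\tfrac12(\theta_j-\theta_l)^2\le\beta^2(l-j)^2\theta_j^2+\theta_J^2\cdot\mathbf 1[l=J+1].$$
Since $\sum_{i\ge1}i^22^{-i}=6$, the terms with $j<l$ contribute at most
$$48\beta^2\sum_{j=0}^J\theta_j^2\tau_j+2\theta_J^2 .\tag{9}$$

It remains to compare this with $\|\mathsf c(z)\|^2$. For $j\le l\le J$,
$$\langle u_j,u_l\rangle-\|u_j\|^2=\langle u_j,r_j-r_l\rangle\ge(1-2^{j-l})\tau_j\ge0 .\tag{10}$$
In particular, $\|u_{j+1}\|^2\ge2\langle u_j,u_{j+1}\rangle-\|u_j\|^2\ge\|u_j\|^2+\tau_j$ for $j<J$. Hence
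$$\|\mathsf c(z)\|^2\ge\sum_{j=0}^J\sin^2\theta_j\,(\|u_j\|^2-\|u_{j-1}\|^2)\ge\frac14\sum_{j=0}^{J-1}\theta_j^2\tau_j .$$
The first step expands Eq. (8) and uses $\langle u_j,u_l\rangle\ge\|u_{\min(j,l)}\|^2$ from Eq. (10). The second step uses $\sin\theta_{j+1}\ge\frac2\pi e^{-\beta}\theta_j\ge\theta_j/2$ for $j<J$.

So (9) is at most $192\beta^2\|\mathsf c(z)\|^2+(2+12\beta^2)\theta_J^2\le200\beta^2\|\mathsf c(z)\|^2+3\theta_J^2$. The terms with $j>l$ are symmetric. □

### 7.2 Main Result

**Theorem 7.2** (Formal version of Theorem 2.3)**.** *Let $n\ge2$ and $L\ge1$ be integers, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that maintains an $\varepsilon$-embedding $y$ under at most $n$ insertions of points in the unit ball and arbitrary deletions, with the following guarantees.*

- *The dimension is $k=(2L/\varepsilon)^{O(1/\sqrt\varepsilon)}\log n$.*
- *The amortized recourse is $O(Ln^{1/L})$.*
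- *Given any query $x'$ in the unit ball, it returns $y'\in\mathbb{R}^k$ with $|\langle y(x),y'\rangle-\langle x,x'\rangle|\le\varepsilon$ for every current point $x$.*

*Proof.* Set
$$\beta^2=\frac\varepsilon{3200},\qquad\lambda_0=\frac{\varepsilon^2}{16},\qquad J=\Big\lceil\frac{\ln(60L/\varepsilon)}{2\beta}\Big\rceil,\qquad\eta=\frac{4\varepsilon\lambda_J^2}L .$$
Then $6L\theta_J^2\le\varepsilon/4$.

**Embedding.** We keep the inserted points in levels $Y_1,\dots,Y_L$, from oldest to newest. Deleted points are marked and retained internally.

Let $z_0(x)=x$. For $i=1,\dots,L$, apply Lemma 7.1 to $\mathcal V_i=z_{i-1}(Y_i)$, and set
$$c_i(x)=\mathsf c(z_{i-1}(x)),\qquad z_i(x)=\mathsf r(z_{i-1}(x)).$$
Let $S_i$ be a linear $\eta$-embedding of $\mathcal V_i$ from Fact 3.5. For $x\in Y_\ell$, output
$$y(x)=(S_1c_1(x),\dots,S_\ell c_\ell(x),0,\dots,0).$$
For a query, use all $L$ components. The total dimension is $O(L\eta^{-2}\log n)=(2L/\varepsilon)^{O(1/\sqrt\varepsilon)}\log n$.

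**Correctness.** Let $x,x'$ lie in the unit ball, and let $\ell\le L$. Summing Part 2 of Lemma 7.1 over the first $\ell$ levels gives
$$\Big|\langle x,x'\rangle-\sum_{i\le\ell}\langle c_i(x),c_i(x')\rangle-\langle z_\ell(x),z_\ell(x')\rangle\Big|\le\frac\varepsilon{16}\sum_{i\le\ell}\big(\|c_i(x)\|^2+\|c_i(x')\|^2\big)+\frac\varepsilon4 .\tag{11}$$
Taking $x'=x$ shows that $\sum_{i\le\ell}\|c_i(x)\|^2\le2$. So the right side of Eq. (11) is at most $\varepsilon/2$.

Now let $x\in Y_\ell$, and let $x'$ be a query or a point in a level $\ell'\ge\ell$. Only the first $\ell$ components contribute to the inner product of their images. By Part 1 of Lemma 7.1,
$$|\langle z_\ell(x),z_\ell(x')\rangle|\le\sqrt{\lambda_0}=\frac\varepsilon4 .$$
By the same part and bilinearity, applying $S_i$ changes $\langle c_i(x),c_i(x')\rangle$ by at most $\eta/(4\lambda_J)^2=\varepsilon/(4L)$. The total error is at most $\varepsilon$.

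**Recourse.** We use the rebuilding scheme of Bentley and Saxe [BS80]. Let $R=\lceil(n+1)^{1/L}\rceil$. Write the number of insertions so far in base $R$, with digits $d_1,\dots,d_L$ from most to least significant. Level $\ell$ holds $d_\ell R^{L-\ell}$ consecutive points.

An insertion increments one digit $d_\ell$ and resets the later ones. We then rebuild level $\ell$ and empty the later levels. Images in earlier levels do not change. This affects at most $R^{L-\ell+1}$ images, and it happens at most $n/R^{L-\ell}$ times. The total recourse is at most $nLR=O(Ln^{1+1/L})$. □

**Remark 7.3.** For fixed $\gamma$, taking $L=\lceil1/\gamma\rceil$ gives amortized recourse $O(n^\gamma)$ and dimension $2^{O(\varepsilon^{-1/2}\log(2/\varepsilon))}\log n$. Taking $L=\lceil\log n\rceil$ gives amortized recourse $O(\log n)$ and, for fixed $\varepsilon$, polylogarithmic dimension.

The gap between the exponents $1/4$ and $1/2$ comes from the two logarithms in our attack. It halves the frames about $\log g$ times, and each halving pays for Walsh sums of depth up to $\log g$. Whether one of these logarithms can be removed remains open.

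## References

[AK17] Noga Alon and Bo'az Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[BRVV25] Andrej Bogdanov, Alon Rosen, Neekon Vafa, and Vinod Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331, 2025.

[BS80] Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[CN21] Yeshwanth Cherapanamjeri and Jelani Nelson. Terminal embeddings in sublinear time. In *FOCS*, 2021.

[EFN17] Michael Elkin, Arnold Filtser, and Ofer Neiman. Terminal embeddings. *Theoretical Computer Science*, 2017.

[EIO02] Lars Engebretsen, Piotr Indyk, and Ryan O'Donnell. Derandomized dimensionality reduction with applications. In *SODA*, 2002.

[HW13] Moritz Hardt and David P. Woodruff. How robust are linear sketches to adaptive inputs? In *STOC*, 2013.

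[IMSZ10] Piotr Indyk, Avner Magen, Anastasios Sidiropoulos, and Anastasios Zouzias. Online embeddings. In *APPROX-RANDOM*, 2010.

[JL84] William B. Johnson and Joram Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

[Kal78] Nigel J. Kalton. The three space problem for locally bounded F-spaces. *Compositio Mathematica*, 1978.

[KP79] Nigel J. Kalton and N. Tenney Peck. Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, 1979.

[LN17] Kasper Green Larsen and Jelani Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

[MMMR18] Sepideh Mahabadi, Konstantin Makarychev, Yury Makarychev, and Ilya Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In *STOC*, 2018.

[NN19] Shyam Narayanan and Jelani Nelson. Optimal terminal dimensionality reduction in Euclidean space. In *STOC*, 2019.

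[NR20] Ilan Newman and Yuri Rabinovich. Online embedding of metrics. In *SWAT*, 2020. arXiv:2303.15945.

[O'D14] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ope26] OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, October 2026.

[SXZ22] Zhao Song, Zhaozhuo Xu, and Lichen Zhang. Faster iterative algorithm via efficient, robust and low-dimensional inner product search data structure. Manuscript.
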